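# Checking Linearizability of Priority Queues with Several Priority Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stacks, queues and priority queues, linearizability of data-independent implementations reduces to reachability in a product with a simple automaton. We study how far this method extends when the remove methods of a priority queue rank the priorities differently. There are finitely many priorities, each remove method has its own partial order on them, and ties are broken in FIFO order. We characterize the families of orders for which a finite automaton suffices. The double-ended priority queue with three priorities is not one of them. We then consider finite-state data-independent programs with unboundedly many threads. Their linearizability is decidable for any two linear orders, and for any number of orders on three priorities. It is undecidable for a fixed family of three linear orders on four priorities, and for a fixed pair of partial orders. Undecidability holds even for wait-free programs, in a model where an operation may fail without effect.

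## 1 Introduction

A concurrent collection is *linearizable* [15] if each of its executions can be explained by a legal sequential one that respects the order of non-overlapping operations. This property is undecidable for finite-state programs with unboundedly many threads [6]. For several common collections the outlook is much better. Bouajjani, Emmi, Enea and Hamza [7] showed that the violations of a stack or a queue can be detected by a finite automaton, provided the implementation is *data-independent*, i.e., never inspects the values it stores. Bouajjani, Enea and Wang [8] did the same for priority queues over an arbitrary partial order, using register automata. Such an automaton, called an *observer*, turns linearizability into a reachability question.

These results leave open where the method stops, and whether decidability stops at the same place. In this paper we study both questions for a direct extension of the object in [8], in which each remove method has its own order on the priorities. With an order and its reverse, this is a double-ended priority queue. With more orders, it models workers that rank job classes differently, or a pop that takes the first non-empty list in an order chosen by the caller, like `LMPOP` in Redis. As in [8], values of equal priority leave in FIFO order. We assume throughout that there are finitely many priorities.

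A second order introduces counting. Take a double-ended priority queue with priorities $x<q<y$. Insert $2n$ values of priority $q$, and let them be returned by concurrent removes that alternate between the two ends. A remove at the low end needs a moment with no value of priority $x$, and a remove at the high end needs a moment with no value of priority $y$. If such moments never coincide, the execution is linearizable only if they alternate $n$ times. A finite automaton cannot check this.

Say that two methods *cross* at a priority $q$ if each of them ranks ahead of $q$ some priority that the other does not. We prove the following.

- A finite observer exists if and only if no two methods cross (Theorem 5).
- For finite-state data-independent programs with unboundedly many threads, linearizability is decidable under a combinatorial condition on the crossings (Theorem 6). The condition holds for any two linear orders, and whenever there are at most three priorities.
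- For the same programs, it is undecidable for a fixed family of three linear orders on four priorities, and for a fixed pair of partial orders (Theorem 8). The programs can be taken wait-free if operations may fail without effect.

These results are obtained in three steps. First, a greedy procedure decides linearizability of a single execution in which values are distinct. Second, we show that its failures can be certified using a constant number of data values and a constant number of FIFO buffers, called *tracks*. Third, we analyze the tracks. Without crossings they are bounded. Under the condition of Theorem 6 they are counters whose zero tests can be nested, so a theorem of Reinhardt [18] applies. In the undecidable cases, pending removes store the queue or the counters of an arbitrary machine.

Section 2 defines the objects and the programs. Section 3 treats single executions. Section 4 constructs the observers and proves decidability, Section 5 proves undecidability, and Section 6 discusses related work. Proofs omitted from these sections are given in full in the appendices.

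## 2 The Multi-Order Priority Queue ADT

### 2.1 Executions

A *scheme* consists of a finite set $P$ of priorities, a finite non-empty set $M$ of remove methods, and a strict partial order $\prec_m$ on $P$ for each $m\in M$. The *blocking sets* at $p\in P$ are
$$B_m(p)=\{p' : p'\prec_m p\},\qquad m\in M.$$

A state of the object has one FIFO queue for each priority, called a *lane*. All lanes are initially empty.

- $\mathit{put}(v,p)$ appends the value $v$ to lane $p$.
- $\mathit{rm}_m(v)$ removes and returns $v$. It is legal if $v$ is the head of a lane $p$ and all lanes in $B_m(p)$ are empty.
- $\mathit{rm}_m(\mathit{empty})$ is legal if all lanes are empty.

For $|M|=1$ this is the priority queue of [8] over a finite set of priorities.

An *execution* is a finite sequence of call and return actions in which every call has a matching later return. As in [8], both actions of an operation are annotated with its arguments and its response, and an empty remove carries a ghost value that serves only to identify it. An operation may also respond $\mathit{fail}$, for instance because the object is full. Failed operations are deleted before an execution is checked, and all our automata ignore them.

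### 2.2 Linearizability and Data Independence

An operation *happens before* another if it returns before the other is called. An execution is *linearizable* if its operations can be arranged in a legal sequence that respects happens-before. An *implementation* is a set of executions, and it is linearizable if all of them are.

An execution is *differentiated* if its puts and empty removes carry pairwise distinct values. A *renaming* applies an arbitrary function to the values and leaves priorities unchanged. Renamings preserve linearizability. An implementation is *data-independent* [2, 20] if it is closed under renamings and each of its executions is a renaming of one of its differentiated executions.

An *observer* is an automaton that reads actions without operation identifiers, with values in a fixed finite set, and has the following property: a data-independent implementation is linearizable if and only if none of its executions is accepted.

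For decision problems we use the class $\mathcal C$ of programs from [7, 8]. A program has finitely many shared variables, and each operation has finitely many local variables. Variables hold Booleans or data values. Data variables are initialized arbitrarily, and they can be copied but not tested. Any number of operations run concurrently and interleave their atomic, possibly nondeterministic, steps. Calls and returns are separate steps that do not access shared variables. The runs in which all operations have returned form a data-independent implementation.

Responses are computed by the program, and calls are annotated with them afterwards. Our decidability result needs no progress assumption. Our undecidability results hold for *wait-free* programs, in which every operation returns within a bounded number of its own steps, with whatever response it computes. For such programs it makes no difference whether executions with pending operations are also checked.

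### 2.3 Crossings and Forks

A *crossing* at $p$ is a pair $\{\alpha,\beta\}$ of blocking sets at $p$ that are incomparable under inclusion. A *fork* at $p$ consists of two different crossings at $p$ that share a set.

The vertices of the *crossing graph* are the priorities that have a crossing. For $p\ne p'$, there is an edge $p\to p'$ if $p'\notin\alpha\cup\beta$ for some crossing $\{\alpha,\beta\}$ at $p$. Intuitively, lane $p$ can then be drained by alternating removes while lane $p'$ stays non-empty.

Two linear orders have a crossing exactly when they rank some three priorities in opposite ways. They have no fork, since there are at most two blocking sets at each priority. Their crossing graph is acyclic, since an edge $p\to p'$ means that $p$ precedes $p'$ in both orders.

## 3 Checking Linearizability of Executions

Fix a differentiated execution $e$. It is *clean* if every value returned by a remove is returned only once, and has a put that is called before that remove returns. Linearizable executions are clean. The definitions in this section assume that $e$ is clean.

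### 3.1 A Greedy Procedure

Number the actions $1,\dots,n$, and let *instant* $t$ be the time just after action $t$. For a value $v$ put with priority $p$, we use the following notation.

- $a_v,b_v$ are the positions of the call and the return of its put.
- $c_v,d_v$ are those of its remove, or $\infty$ if it has none.
- The *letter* $\beta(v)$ is $B_m(p)$, where $m$ is the method that removes $v$. If $v$ has no remove, $m$ is arbitrary.

Write $u\sqsubset v$ if $u$ and $v$ have the same priority and $b_u<a_v$. This relation is transitive.

The procedure visits the instants in order and discards values as early as possible. At instant $t$, a value $u$ is *stored* if $b_u\le t$ and $u$ has not been discarded. As long as it can, the procedure discards a value $v$ such that

1. $a_v\le t$ and $c_v\le t$,
2. every $u\sqsubset v$ has been discarded, and
3. no stored value has its priority in $\beta(v)$.

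Let $\rho(v)$ be the instant at which $v$ is discarded, or $\infty$ if it never is. Let $\mathrm{Occ}(t)$ be the set of priorities of the values $v$ with $b_v\le t<\rho(v)$. These lanes are *occupied* at $t$.

Adapting the gap-points of [8], call $t$ a *$\beta$-gap* if $\beta\cap \mathrm{Occ}(t)=\emptyset$. Let $\mathrm{next}_\beta(s)$ be the first $\beta$-gap at or after $s$, or $\infty$ if there is none. The set of stored values only shrinks within an instant, so
$$\rho(v)=\mathrm{next}_{\beta(v)}\big(\max(\{a_v,c_v\}\cup\{\rho(u):u\sqsubset v\})\big).\tag{1}$$

For an empty remove $z$, with call at $c_z$ and return at $d_z$, set $\beta(z)=P$ and $\rho(z)=\mathrm{next}_P(c_z)$. We identify every other remove with its value. A remove $z$ is *late* if $\rho(z)\ge d_z$.

**Lemma 1.** *A differentiated execution is linearizable if and only if it is clean and has no late remove.*

The proof is in Appendix A. In particular, for every scheme, a differentiated execution can be checked in polynomial time.

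### 3.2 Chains

We now record why a value is not discarded earlier. Let
$$\ell(v)=\max(\{a_v,c_v\}\cup\{c_u:u\sqsubset v\}).$$
Since $\rho(u)\ge c_u$, equation (1) gives $\rho(v)\ge \mathrm{next}_{\beta(v)}(\ell(v))$. Call $v$ *primary* if equality holds.

If $v$ is not primary, then $\rho(v)=\mathrm{next}_{\beta(v)}(\rho(u))$ for some $u\sqsubset v$. Among these, the $u$ with least $b_u$ is the *parent* of $v$. It satisfies $\rho(u)>\ell(v)\ge a_v$.

Call $v$ a *record* if $\rho(v)>\rho(u)$ for every $u$ in its lane with $b_u<b_v$. Different records of a lane have different values of $\rho$.

**Lemma 2.** *Let $u$ be the parent of $v$. Then $u$ is a record. If $\rho(v)>\rho(u)$, in particular if $v$ is a record, then $\{\beta(u),\beta(v)\}$ is a crossing.*

*Proof.* If some $u'$ in the lane had $b_{u'}<b_u$ and $\rho(u')\ge\rho(u)$, then $u'$ would also qualify as a parent, contradicting the choice of $u$. So $u$ is a record.

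Let $\rho(v)>\rho(u)$. If $\beta(v)\subseteq\beta(u)$, then $\rho(u)$ is a $\beta(v)$-gap and $\rho(v)=\rho(u)$, a contradiction.

If $\beta(u)\subseteq\beta(v)$, then $\mathrm{next}_{\beta(v)}\circ\mathrm{next}_{\beta(u)}=\mathrm{next}_{\beta(v)}$. Hence $\rho(v)=\mathrm{next}_{\beta(v)}(s)$, where $s=\ell(u)$, or $s=\rho(u')$ for the parent $u'$ of $u$. In the first case $v$ is primary, because $\ell(u)\le\ell(v)$. The second case contradicts the choice of $u$. ∎

The *chain* of $v$ is a sequence of *items*, defined as follows.

- If $v$ has a parent, it is the chain of the parent followed by $v$.
- If $v$ is primary and $\ell(v)\in\{a_v,c_v\}$, it is $v$ alone.
- Otherwise, fix $u\sqsubset v$ with $c_u=\ell(v)$. The chain is $\bar u,v$, where $\bar u$ is a special item called a *barrier*.

Items other than barriers are *value items*. Each item has the following attributes.

| Item | Enters at | Ripe from | Held before | Leaves at | Letter |
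|---|---|---|---|---|---|
| barrier $\bar u$ | $b_u$ | $b_u$ | $c_u$ | $c_u$ | $\emptyset$ |
| primary $v$ with $\ell(v)=c_v$ | $\min(b_v,c_v)$ | $b_v$ | $c_v$ | $\rho(v)$ | $\beta(v)$ |
| any other $v$ | $a_v$ | $b_v$ | never held | $\rho(v)$ | $\beta(v)$ |

An item is *present* at $t$ if it enters at or before $t$ and leaves after $t$. If a ripe item is present, its lane is occupied. Items in the first two rows occur only at the start of a chain.

**Lemma 3.** *In a chain, every item but the first enters after its predecessor is ripe and before its predecessor leaves. It leaves no earlier than its predecessor. If the first item present at $t$ is not held, then it is a value $v$ with $\rho(v)=\mathrm{next}_{\beta(v)}(t)>t$.*

*Proof.* A parent $u$ of $v$ satisfies $b_u<a_v<\rho(u)\le\rho(v)$. A barrier $\bar u$ satisfies $b_u<a_v<c_u\le\rho(v)$. This gives the first two claims.

A present barrier is held, so the item in the last claim is a value $v$. We have $\rho(v)=\mathrm{next}_{\beta(v)}(s)$, where $s$ is $a_v$, or $c_v$, or the instant at which the predecessor leaves. In each case the hypotheses give $s\le t<\rho(v)$. ∎

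## 4 Reducing Linearizability to Reachability

### 4.1 An Observer with Tracks

We describe an automaton that guesses the sets $\mathrm{Occ}(t)$ and justifies them by following a bounded number of chains. Let $K=|M|$.

**Labels.** Values are renamed to labels $(p,\beta,i,j,f)$, where $\beta$ is a blocking set at $p$, $i,j\in\{0,\dots,2K+5\}$, and $f\in\{0,1\}$. The automaton checks that a put of this label has priority $p$, and that a remove $\mathit{rm}_m$ returning it has $B_m(p)=\beta$. At most one put or empty remove may have $f=1$. Its value is the *target*.

**Windows.** The indices $i$ and $j$ pair up actions.

- For each $(p,\beta,i)$ with $i\neq0$, the calls and returns of the puts with these components must alternate. A call and the next return form a *put window*.
- For each $(p,\beta,j)$ with $j\ne0$, consider the returns of puts and the calls of non-empty removes with these components. Their numbers must differ by at most one in every prefix. The $k$-th action of each kind together form a *remove window*. A missing call is placed at $\infty$.

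A window is open from its first action until its second. Each triple has at most one open window at any time.

**Tracks.** Each lane has $K+1$ *tracks*, initially empty. A track is a sequence of *entries*. An entry is a window together with a letter, which is either the window's $\beta$ or $\emptyset$. It is *ripe* once the put return of its window has been read. It is *held* if its window is a remove window whose call has not been read.

On each action the automaton performs three steps.

1. If the action opens a put window, it may append an entry for that window to any tracks of the lane whose entries are all ripe. If the action opens a remove window, it may put an entry for that window in any empty tracks of the lane.
2. It guesses $S\subseteq P$ and deletes a prefix of each track. It checks that the first entry of each non-empty track is held or has a letter that meets $S$. It also checks that each lane in $S$ has a track with a ripe entry.
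3. If every track of a lane has at most one entry, it may *reassign* the lane. Each track of the lane is then emptied or replaced by a copy of one of the lane's old tracks.

**Acceptance.** One further *target track* is attached to a guessed lane. It takes part in steps 1 and 2 only. It is *sealed* once, in one of two ways:

- at the call of the target's put, if that put is in the guessed lane and all entries are ripe, optionally appending an entry for the target; or
- at the call of the target's remove, if the track is empty, inserting an entry for the target.

The entry for a target $z$ has letter $\beta(z)$ and is never ripe or held. Nothing is added after sealing. The automaton accepts if this track is sealed and non-empty when the target's remove returns. From then on, it only checks the conditions on labels and windows.

In a track, only the first entry can be held and only the last can be unripe. So, apart from the words of letters in its tracks, the automaton has finite memory.

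Executions that are not clean are detected by a separate finite automaton over the values $\{0,1\}$. It accepts if there is at most one put of $1$, and some prefix has more returns of non-empty removes of $1$ than calls of puts of $1$. Let $\mathcal T$ be the union of the two automata.

**Theorem 4.** *For every scheme, a differentiated execution is not linearizable if and only if $\mathcal T$ accepts one of its renamings. Hence $\mathcal T$ is an observer.*

*If the execution is clean and not linearizable, there is an accepting run, called* canonical, *with the following properties.*

1. *After step 2 at each instant, a track is empty or consists of the present items of a chain. It changes chains only at a reassignment.*
2. *In these chains, the letters of consecutive value items form a crossing.*
3. *A non-empty track becomes empty only at a reassignment.*

The proof is in Appendix B. Its main point is that $K+1$ tracks per lane suffice, although an execution can contain arbitrarily many overlapping chains.

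### 4.2 Finite Observers

Our lower bounds use executions described by *scripts*. Fix a set $H\subseteq P$ of *helper lanes*. A set $\gamma\subseteq H$ is *closed* if some method $m$ has $B_m(x)\subseteq\gamma$ for all $x\in\gamma$. By transitivity, every blocking set contained in $H$ is closed. A script is a sequence of the following commands.

- $\mathsf{fill}$, used once at the start, puts a new *helper* value in each lane of $H$.
- $\mathsf{write}(q,\beta)$, for $q\notin H$ and $\beta=B_m(q)$, puts a new value in lane $q$. It then calls a remove $\mathit{rm}_m$, which returns that value at the very end of the execution.
- $\mathsf{open}(\gamma)$, for $\gamma$ closed under a method $m$, removes the helpers in $\gamma$ with $\mathit{rm}_m$, in an order compatible with $\prec_m$. It then puts new helpers in these lanes.

All operations other than the removes of writes return immediately.

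The greedy procedure discards each helper as soon as its remove is called, so these removes are never late. Suppose the letters written in a lane are non-empty subsets of $H$. Then $\mathsf{open}(\gamma)$ discards from that lane the longest prefix whose letters are all contained in $\gamma$. The other commands discard nothing from it.

**Theorem 5.** *A scheme has a finite observer if and only if it has no crossing.*

*Proof.* Without crossings, each track of a canonical run has at most one value item and one barrier. Restricting $\mathcal T$ to tracks of length at most two gives a finite observer.

Conversely, let $\{\alpha,\beta\}$ be a crossing at $q$, and let $H=\alpha\cup\beta$. Let $e(n,k)$ be the execution of the script
$$\mathsf{fill}\ \big(\mathsf{write}(q,\alpha)\,\mathsf{write}(q,\beta)\big)^n\ \big(\mathsf{open}(\alpha)\,\mathsf{open}(\beta)\big)^k .$$
Each of the $k$ rounds discards exactly one written pair, if any is left. By Lemma 1, $e(n,k)$ is linearizable if and only if $k\ge n$.

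The renamings of a differentiated execution form a data-independent implementation. So a finite observer must accept some renaming of $e(n,n-1)$. For large $n$, two boundaries between rounds agree on the state of the observer and on the renamed values of the current helpers. Repeating the segment between them gives an accepted renaming of $e(n,k)$ with $k\ge n$. But the renamings of $e(n,k)$ form a linearizable implementation, a contradiction. ∎

Over finitely many priorities, the register automata of [8] are finite automata. Theorem 5 therefore excludes them too.

### 4.3 Decidability Result

A *vector addition system with states* (VASS) is a finite automaton with counters in $\mathbb N$ that it can increment and decrement. It has *nested zero tests* if it can also test that the first $j$ counters are all zero, for any $j$, in a fixed order of the counters. Reachability of a given configuration is decidable for this model [18], in Ackermannian time [12].

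**Theorem 6.** *Suppose a scheme has no fork and its crossing graph is acyclic. Then linearizability of programs in $\mathcal C$ is decidable, in Ackermannian time.*

Without forks, the letters in a chain alternate between two sets, so a track can be stored as a counter. The difficulty is reassignment. It needs an upper bound on the counters of one lane, at a time when those of other lanes may be large. We show that this bound can be checked earlier, at a better moment.

List the priorities that have a crossing as $p_1,\dots,p_k$, so that all edges go from smaller to larger indices. Then
$$p_i\in\alpha\cup\beta\quad\text{for all } i<j \text{ and every crossing }\{\alpha,\beta\}\text{ at }p_j.\tag{2}$$

Consider a canonical run, observed after step 2 of each instant, and disregard the target track. Call a lane *small* if each of its tracks has at most $2k$ value items.

**Lemma 7.** *Suppose $p_j$ is not small at $s$, and each of its tracks has at most one entry at some $s'>s$. Then there is $t\in(s,s']$ such that $p_1,\dots,p_j$ are all small at $t$, and $p_j$ is small throughout $[t,s']$.*

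*Proof.* We use induction on $j$. We may take $s$ to be the last instant before $s'$ at which $p_j$ is not small. Then $p_j$ is small throughout $(s,s']$.

Some track of $p_j$ has more than $2k$ value items at $s$. It has at most one entry at $s'$ or at the next reassignment, whichever comes first. So it loses $2j$ consecutive value items, at instants $t_1\le\dots\le t_{2j}$ in $(s,s']$.

An item leaves at a gap for its letter, and consecutive letters form a crossing. By (2), each $p_i$ with $i<j$ is unoccupied at one of any two consecutive instants of this list. When a lane is unoccupied, its tracks have no ripe entry, so each has at most one entry.

If every $p_i$ with $i<j$ is small throughout $[t_1,t_{2i}]$, take $t=t_1$. Otherwise, let $i<j$ be the largest index for which this fails. Lane $p_i$ is unoccupied at $t_{2i+1}$ or at $t_{2i+2}$. By induction, $p_1,\dots,p_i$ are all small at some $t\in[t_1,t_{2i+2}]$. For $i<i'<j$, lane $p_{i'}$ is small throughout $[t_1,t_{2i'}]$ by the choice of $i$, and this interval contains $t$. ∎

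*Proof of Theorem 6.* Restrict $\mathcal T$ to runs in which the following hold, as they do in canonical runs.

- Each track consists of an optional barrier entry followed by value entries.
- The letters of consecutive value entries form a crossing.
- A non-empty track becomes empty only at a reassignment.

The restricted automaton is still an observer. Since there is no fork, the value letters of a track alternate between two sets. A track is therefore described by finite information and its *length*, the number of its value entries. In a lane without a crossing, the length is at most one. Steps 1 and 2 need only increments, decrements, and the tests "length $\ge1$" and "length $\ge2$". A VASS can perform all of these.

Give each track of $p_1,\dots,p_k$ a counter, and order these counters by lane. Each lane is in one of two modes. In *light* mode, its lengths are kept in the control state and its counters are zero. If a light lane is not small after step 2, it moves its lengths to its counters and becomes *heavy*.

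After step 2, the automaton may also choose $j$ and do the following. For each heavy lane among $p_1,\dots,p_j$, it guesses lengths at most $2k$ and subtracts them from the counters. It tests that all counters of $p_1,\dots,p_j$ are zero, and makes these lanes light. This is a nested zero test. Reassignment is allowed only in light mode. The target track has its own counter, which needs no zero test.

Every run of this automaton represents a run of $\mathcal T$. Conversely, follow a canonical run, and at each instant choose the largest $j$ such that $p_1,\dots,p_j$ are all small. By Lemma 7, a lane is light whenever it is reassigned. So this automaton is an observer.

Over the finite set of labels, a program in $\mathcal C$ is a VASS, as in [6, 7]. The control state holds the shared variables, and one counter per local state counts the pending operations. Each operation guesses its annotation at its call and checks it at its return. Take the product with the observer, and let the observer empty its counters after acceptance. The program is not linearizable if and only if the product can reach an accepting state with all counters zero. ∎

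## 5 Undecidability Results

**Theorem 8.** *Linearizability of wait-free programs in $\mathcal C$, whose operations may fail, is undecidable*

1. *for every scheme that has a fork, and*
2. *for a fixed scheme with two partial orders on ten priorities.*

In both reductions, the program guesses a computation of a machine. The machine's memory consists of the written values that the greedy procedure has not discarded. A wrong guess causes an extra discard, and a violation can occur only if no such loss took place.

### 5.1 From Controllers to Programs

A *controller* is a finite automaton that issues script commands. It has one counter $X\in\mathbb N$, initially zero, which it can increment and decrement but cannot test for zero. We impose the following conventions.

- Every accepting run starts with $\mathsf{fill}$ and ends with a new command $\mathsf{close}$. To define it, fix a sequence of removes that empties all helper lanes, in which each blocking set consists of helper lanes already emptied. The command performs all but the last of these removes. Let $m_0$ be the method of the omitted remove, and $w$ the helper left behind.
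- $X$ is decremented only between the removes and the puts of a command $\mathsf{open}(\gamma)$, and only if $B_{m_0}(x)\subseteq\gamma$ for some $x\in\gamma$.
- One write may be *slow*: its put stays pending until a later command of the run.
- The written lanes can be ordered so that each letter written in a lane contains only helper lanes and earlier lanes.

The last convention ensures that all written values are discarded once the helpers are gone. An accepting run is *stuck* if some written value is still not discarded after $\mathsf{close}$.

**Lemma 9.** *From a controller one can construct a wait-free program in $\mathcal C$ that is not linearizable if and only if the controller has a stuck run ending with $X=0$. In that case, some violating execution contains no failed operation.*

The program represents $X$ by pending removes. If any of them is left at the end, one of them returns $w$, which unblocks every written value. In this way linearizability performs one final zero test. The proof is in Appendix C. By the last sentence of the lemma, undecidability persists if executions containing a failure are excluded altogether.

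### 5.2 Simulating a Queue with a Fork

*Proof of Theorem 8(1).* Let $\{\alpha_1,\beta\}$ and $\{\alpha_2,\beta\}$ be different crossings at $q$, named so that $\alpha_2\not\subseteq\alpha_1$. Let $H=\alpha_1\cup\alpha_2\cup\beta$, and define
$$\begin{aligned}
\mathsf{push}(i)&=\mathsf{write}(q,\alpha_i)\ \mathsf{write}(q,\beta)\qquad(i=1,2),\\
\mathsf{pop}&=\mathsf{open}(\alpha_1)\ \mathsf{open}(\alpha_2)\ \mathsf{open}(\beta),\\
\mathsf{test}&=\mathsf{open}(\alpha_1)\ \mathsf{open}(\beta).
\end{aligned}$$
View the undiscarded values of lane $q$ as a word over $\{1,2\}$, with one symbol for each written pair. Then $\mathsf{pop}$ deletes the first symbol, if there is one. The command $\mathsf{test}$ deletes the first symbol if it is $1$, and otherwise changes nothing.

A finite automaton with a queue of bits can simulate a Turing machine by rotating the configuration through the queue. It never needs to empty the queue after its first write. The controller imitates such an automaton as follows.

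- It writes bit $0$ by pushing $1,2$, and bit $1$ by pushing $2,1$.
- To read a bit, it guesses the bit. It executes $\mathsf{pop}\ \mathsf{test}\ \mathsf{pop}$ for $0$, and $\mathsf{test}\ \mathsf{pop}\ \mathsf{pop}$ for $1$.
- In the halting state, it executes $\mathsf{push}(2)$, any number of pops, and $\mathsf{close}$.

The command $\mathsf{close}$ empties $\alpha_1$, then the rest of $\alpha_2$, then the rest of $\beta$, omitting the last remove. Since $\alpha_2\not\subseteq\alpha_1$, the omitted remove belongs to the stage of some $\gamma_0\in\{\alpha_2,\beta\}$. Every push except the first increments $X$. Every pop decrements $X$ during its $\mathsf{open}(\gamma_0)$.

Let $R$ be the number of symbols in the lane, from the first push on. As long as no test has deleted a symbol, all guesses have been correct and $R=X+1$. Once a test deletes a symbol, $R\le X$. This inequality persists. A push increments both sides, a test cannot increase $R$, and a pop requires $X\ge1$, so that $\max(R-1,0)\le X-1$.

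Hence a run that makes a wrong guess and ends with $X=0$ leaves the lane empty, and is not stuck. So a stuck run ending with $X=0$ implies that the machine halts.

Conversely, if the machine halts, the controller can guess correctly and pop until only the final symbol $2$ remains. Then $X=0$. The lane of $w$ belongs to $\alpha_2\cup\beta$, so one of the two remaining values is never discarded, and the run is stuck. Lemma 9 completes the reduction. ∎

### 5.3 Simulating Two Counters with Two Partial Orders

*Proof of Theorem 8(2).* Use the priorities $x_i,y_i,s_i,q_i,z_i$ for $i=1,2$. The two orders are generated by
$$\begin{aligned}
&x_1\prec_1 q_1\prec_1 z_1,\qquad s_1\prec_1 z_1,\qquad y_2\prec_1 q_2,\\
&x_2\prec_2 q_2\prec_2 z_2,\qquad s_2\prec_2 z_2,\qquad y_1\prec_2 q_1,\qquad z_1\prec_2 z_2 .
\end{aligned}$$
The helper lanes are the $x_i,y_i,s_i$. They are minimal in both orders, so every set of them is closed. We reduce from the undecidable question of whether a two-counter machine, started with zero counters, halts with zero counters [17].

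After $\mathsf{fill}$, the controller writes a value $g_i$ in lane $z_i$ with letter $B_i(z_i)$, for $i=1,2$. The write of $g_1$ is slow, so lane $z_1$ is unoccupied during the simulation. Counter $i$ is represented by the number of written pairs in lane $q_i$.

- An increment executes $\mathsf{write}(q_i,\{x_i\})\ \mathsf{write}(q_i,\{y_i\})$ and increments $X$.
- A decrement executes $\mathsf{open}(\{x_i,s_i\})\ \mathsf{open}(\{y_i\})$ and decrements $X$. It discards one pair, if there is one.
- A zero test executes $\mathsf{open}(\{x_i,y_i\})$, which discards all pairs.

The helper in $s_i$ blocks $g_i$, except during the first half of a decrement of counter $i$. At that moment $y_i$ is occupied, so $q_i$ remains occupied if it contained a pair. Thus $g_i$ survives the simulation if and only if no decrement finds $q_i$ empty.

In the halting state, the controller lets the put of $g_1$ return and executes $\mathsf{open}(\{x_2,y_2,s_2\})$. This empties $q_2$, and only lane $z_1$ can still block $g_2$. So $g_2$ remains afterwards if and only if both $g_1$ and $g_2$ survived. Finally, $\mathsf{close}$ leaves the helper of $s_2$. It keeps $g_2$ blocked and discards all other written values.

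A run is therefore stuck if and only if no decrement finds its lane empty. In such a run, $X$ counts the pairs left at the halting state plus those discarded by zero tests. So $X=0$ means exactly that all zero tests were correct and both counters end at zero. Lemma 9 completes the reduction. ∎

**Corollary 10.** *Linearizability of programs in $\mathcal C$ is decidable for every scheme with $k$ linear orders on $n$ priorities if and only if $k\le2$ or $n\le3$.*

*Proof.* For $k\le 2$, the hypotheses of Theorem 6 were checked in Section 2.3. For $n\le3$, the only possible crossing at a priority consists of the singletons of the other two. So there is no fork and the crossing graph has no edge, even for partial orders.

For $k\ge3$ and $n\ge4$, take three orders that begin with $x,q$, with $y,q$, and with $z,q$. The blocking sets $\{x\},\{y\},\{z\}$ give a fork at $q$. ∎

Theorem 5 classifies all schemes, but Theorems 6 and 8 do not. They leave open which schemes with no fork and a cyclic crossing graph are decidable. The scheme of Section 5.3 shows that some of them are not.

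## 6 Related Work

Checking linearizability of a single execution is NP-complete in general [11]. Verifying a finite-state program against a regular specification is EXPSPACE-complete for boundedly many threads [4, 13], and undecidable for unboundedly many [6]. The idea of representing counters by pending operations comes from [6], where the specification is built for the reduction. In Theorem 8 the specification is a fixed collection. It is data-independent, it is closed under deleting all operations on a value, and its differentiated executions can be checked in polynomial time. These three properties together therefore do not imply decidability.

Observers based on data independence appear in [2]. Characterizations of violations were given for queues in [14], and for queues, stacks, registers and mutexes in [7]. The closest work is [8]. From it we take partially ordered priorities with FIFO ties, the use of gaps, and the certification of non-emptiness by overlapping values. That paper treats one order. Its reduction allows infinitely many priorities, which we do not consider. It also states an EXPSPACE bound under a progress assumption, in a formalism where calls already carry their responses. We instead check that all operations complete, and claim only an Ackermannian upper bound.

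Efficient algorithms for single executions with distinct values are known for ordinary priority queues [10, 16], and for stacks and queues [1, 16]. They do not address the verification of all executions of a program. Concurrent double-ended priority queues are constructed in [9]. Our negative result for that object concerns the version in which both ends break ties in FIFO order.

Tracks behave like lossy channels [3]. Detecting losses through a conserved total and one final test is a classical idea for reset nets and lossy counter machines [5, 19]. In our reductions the program has no channel and no reset, and both are supplied by the linearizability condition. Nested zero tests are due to Reinhardt [18], and we use the complexity bound of Guttenberg, Czerwiński and Lasota [12].

## A Proof of Lemma 1

**Only if.** Fix a linearization. Give each operation $o$ the instant $r(o)$ equal to the latest call position among $o$ and the operations before it in the linearization. Then $r$ is non-decreasing along the linearization, and $r(o)$ is at least the call position of $o$ and less than its return position.

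We show, by induction along the linearization, that each remove $v$ with instant $t$ has $\rho(v)\le t$. Suppose first that it returns a value.

- Its put precedes it, so $a_v,c_v\le t$.
- Every $u\sqsubset v$ is put before $v$, so it is removed before $v$. Hence $\rho(u)\le t$.
- Every $u$ with priority in $\beta(v)$ and $b_u\le t$ is put at an instant before $t$. By legality it is removed before $v$, so $\rho(u)\le t$. Hence $t$ is a $\beta(v)$-gap.

Equation (1) gives $\rho(v)\le t<d_v$. For an empty remove, only the third point is needed.

**If.** Suppose $e$ is clean and no remove is late. Rank the values in the order in which they are discarded. Rank an empty remove $z$ after the values discarded by the end of instant $\rho(z)$, and before everything at later instants. Rank the values without a remove last, in increasing order of $b_v$. Define
$$\pi(v)=\min\big(\{\rho(v)\}\cup\{b_u-1: u\text{ is in the lane of }v,\ \mathrm{rank}(u)\ge \mathrm{rank}(v)\}\big).$$
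No $u$ in this set satisfies $u\sqsubset v$, so $a_v\le\pi(v)<b_v$. Within a lane, $\pi$ is non-decreasing in the rank.

Place the put of $v$ at instant $\pi(v)$, and each remove $z$ at instant $\rho(z)\in[c_z,d_z)$. Break ties by rank, with a put before its own remove. Every operation lies between its call and its return, so this order respects happens-before. In each lane, both the puts and the removes occur in rank order, and each put precedes its remove. So every non-empty remove takes the head of its lane.

It remains to check the blocking sets. Consider a remove $z$ at $t=\rho(z)$, and a value $w$ with priority in $\beta(z)$. If $w$ has smaller rank than $z$, it is removed before $z$. Otherwise, take any $u$ in the lane of $w$ with rank at least that of $w$. When the procedure reached $z$, the value $u$ was neither discarded nor stored, so $b_u>t$. Since also $\rho(w)\ge t$, we get $\pi(w)\ge t$. Thus $w$ is put after $z$, and the sequence is legal. ∎

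## B Proof of Theorem 4

The finite automaton for executions that are not clean accepts no renaming of a clean execution. If an execution is not clean, the automaton accepts the renaming that sends an offending value to $1$ and all others to $0$. So let $e$ be clean and differentiated. By Lemma 1, it suffices to show that $e$ has a late remove if and only if the automaton with tracks accepts a renaming of $e$.

### B.1 Soundness

Fix an accepting run. We give each window a *witness*, which is a value of $e$ with the window's label components.

In a put window, alternation forces the two actions to belong to one put. Its value is the witness.

For the $k$-th remove window of a triple, $k$ puts have returned by the window's put return. Only $k-1$ removes are called before the window's remove call. So one of these $k$ values has its remove called no earlier than the window's call, or has no remove. Take it as the witness. The window does have a put return, because $e$ is clean.

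The witness of the target's entry is the target itself. Three facts follow, at any instant $t$.

- A ripe entry has a witness $v$ with $b_v\le t$.
- A held entry has a witness $v$ with $c_v>t$.
- If the witness $v$ has a remove, the entry's letter is contained in $\beta(v)$.

We claim that, after step 2 at instant $t$, the witnesses in each track increase under $\sqsubset$ and all have $\rho>t$.

An entry is appended to a non-empty track only at the call of its witness's put, when all earlier entries are ripe. This preserves the order. The witness $v$ of a new entry has $a_v\ge t$ or $c_v\ge t$. Together with the claim at $t-1$, this shows that no current witness is discarded before instant $t$.

Suppose the procedure discards, at instant $t$, the witness of an entry that remains after step 2. Let $v$ be the first such witness. Its entry is first in its track, because its predecessor's witness would have to be discarded earlier. It is not held, because $c_v\le t$. So its letter contains a lane of $S$, and that lane has a remaining ripe entry. The witness of that entry is still stored when $v$ is discarded. This contradicts condition 3 of the procedure.

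It follows that $S\subseteq \mathrm{Occ}(t)$. If the target is an empty remove whose entry remains, then $S\neq\emptyset$, so $t$ is not a $P$-gap and the claim holds for it too. Reassignment preserves the claim.

At instant $d_z-1$, where $z$ is the target, the sealed track is non-empty. Each of its witnesses $u$ has $u=z$ or $u\sqsubset z$. Hence $\rho(z)\ge\rho(u)\ge d_z$, and $z$ is late.

### B.2 Completeness

Let $z$ be a late remove. We construct a canonical run, with $S=\mathrm{Occ}(t)$ at each instant $t$.

**Choosing the chains.** Fix a lane $p$. Going backwards in time, we define instants $t_0>t_1>\cdots$ and sets $V_0,V_1,\dots$ of values. Start with $t_0=n+1$ and $V_0=\emptyset$.

Let $t_{i+1}$ be the last instant before $t_i$ at which $p$ is occupied and no chain of a value in $V_i$ has a ripe item present. If there is no such instant, set $t_{i+1}=0$ and stop. Otherwise, let $V_{i+1}$ consist of

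- the items of these chains that are present at $t_{i+1}$, and
- the *oldest* value of lane $p$ at $t_{i+1}$, namely the $v$ with least $b_v$ such that $b_v\le t_{i+1}<\rho(v)$.

We show by induction that $V_i$ has at most $K+1$ elements, that they are records, and that each $v\in V_i$ is the only item of its chain present at $t_i$.

Let $t=t_{i+1}$. The oldest value at $t$ is a record, since every value of the lane whose put returned earlier has $\rho\le t$. For the same reason, no earlier item of its chain is present at $t$.

Now consider an item of a chain of $V_i$ that is present at $t$. It is not ripe, so it is not a barrier and is not held. It is therefore a value $v$, and a record by Lemma 2. No item of that chain is both present and ripe, so by Lemma 3, $v$ is the only present item and
$$\rho(v)=\mathrm{next}_{\beta(v)}(t).$$
Different records have different values of $\rho$. So there is at most one such $v$ for each letter, and at most $K$ in total. This completes the induction.

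**The tracks of a lane.** During $(t_{i+1},t_i]$, the tracks of $p$ follow the chains of $V_i$. Items are added when they enter and deleted when they leave. An item in the first two rows of the table uses the remove window formed by the put return and the remove call of its value. An item in the third row uses the put window of its value.

At $t_i$, for $i\ge1$, every track has at most one entry. By Lemma 3, each chain of $V_{i-1}$ has either not started or has a single present item, which lies in $V_i$. So one reassignment produces the tracks for the next period. A track that has started stays non-empty until the end of its period.

Lemma 3 shows that the additions in step 1 are allowed. It also shows that the first entry of a track is held or has a letter that meets $\mathrm{Occ}(t)$. If $p$ is occupied at $t$, then some track has a ripe entry. At $t=t_i$ it is the oldest value, and for $t_{i+1}<t<t_i$ it exists by the choice of $t_{i+1}$. All value items are records, so consecutive letters form crossings by Lemma 2.

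**The target track.** There are three cases.

- If $z$ is an empty remove, or is primary with $\ell(z)=c_z$, seal the track at $c_z$ with the entry for $z$.
- If $z$ has a parent $u$ with $\rho(u)=\rho(z)$, follow the chain of $u$. Seal the track at $a_z$ without an entry for $z$.
- Otherwise follow the chain of $z$, sealing the track when $z$ enters at $a_z$.

In each case sealing precedes $d_z$, because $e$ is clean. The track is non-empty at $d_z-1$, because $\rho(z)\ge d_z$. The checks hold as before, and consecutive value letters form crossings by Lemma 2.

**The labels.** It remains to bound the number of windows open at one instant in a lane. Each value item in a chain of some $V_i$ is a parent or an oldest value, so $b_v<\rho(v)$. Also $c_v\le\rho(v)$. Hence every item of these chains is present while its window is open.

Let $y$ be an item of a chain of $V_i$ that is present at $t$. We show that $y$ is in a track at $t$ or is the oldest value at $t$.

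- If $t\in(t_{i+1},t_i]$, then $y$ is in a track.
- If $t\le t_{i+1}$, the chain has started by $t_{i+1}$. So $y$ also belongs to a chain of $V_{i+1}$, and we repeat the argument with $i+1$.
- If $t>t_i$, then $y$ is present at $t_i$, so $y\in V_i$. If it is the oldest value at $t_i$, it is still the oldest at $t$. Otherwise it belongs to a chain of $V_{i-1}$, and we repeat the argument with $i-1$.

Each chain has at most two open windows at a time. Counting the target's chain, a lane therefore has at most $2(K+1)+1+2=2K+5$ open windows.

Assign indices to the windows in order of opening, always using an index that is not in use for that lane and kind of window. Label each value with its priority, its letter and the indices of its windows, using $0$ for an unused window. Set $f=1$ for $z$ only. The automaton then pairs the actions into exactly the intended windows, and the run above is accepting. ∎

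## C Proof of Lemma 9

**The program.** Expand the controller's commands into individual operations, with two additions.

- An increment of $X$ calls a remove $\mathit{rm}_{m_0}$ that stays pending. We call it a *token*.
- A decrement puts a new value in a lane $x\in\gamma$ with $B_{m_0}(x)\subseteq\gamma$, and lets some token return that value.

All lanes of $\gamma$ are empty at a decrement. So its two operations are legal there, and do not affect when written values are discarded.

The shared memory holds the position in the expanded controller, the current helpers, and the value put most recently. It also holds a status, which is *running*, *finished* or *dead*. The status starts as running, and becomes finished when $\mathsf{close}$ ends.

Every operation begins with one atomic step. If the status is running and the controller can next issue an operation with this method and priority, the operation copies the appropriate value and advances the controller. Otherwise it fails. Three kinds of operation, when they have not failed, take a second atomic step.

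- The remove of a write takes the written value in its first step. In its second step, it returns that value if the status is finished.
- The slow put advances the controller and returns, if the status is running and the controller is waiting for its return.
- A token advances the controller and returns the value of a decrement, if the status is running and the controller is waiting for a token. If the status is finished, the first token to take its second step returns $w$, and later tokens fail.

In every other situation, a second step sets the status to dead and the operation fails. Each operation takes at most two steps and only copies data. So the program is wait-free and belongs to $\mathcal C$.

**Correctness.** Take an execution of the program and delete its failed operations.

Suppose the status never becomes finished. Then the only successful removes are those of helpers and decrements. Their blocking sets contain only helper lanes, which are empty when they take effect. Ordering the operations by their last atomic steps gives a linearization.

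Suppose the status becomes finished. Then the steps follow an accepting run of the controller. Let $e'$ be the execution of that run's script, in which each successful token is called immediately before it returns. If the run ends with $X>0$, some token returns $w$, because all operations complete. In $e'$, place that remove after $\mathsf{close}$ and before the final returns.

Every happens-before pair of the actual execution is also one of $e'$. So the actual execution is linearizable whenever $e'$ is. There are two cases.

- If $X>0$, all helpers are removed in $e'$. All written values are then discarded before their removes return, so $e'$ is linearizable by Lemma 1.
- If $X=0$, Lemma 1 shows that $e'$ is linearizable unless the run is stuck.

Thus a violation implies a stuck run ending with $X=0$.

Conversely, take such a run. Schedule the operations as it prescribes, with each call immediately before the operation's first step and each return immediately after its last. No operation fails. The execution differs from $e'$ only in that tokens are called earlier. The value of a decrement cannot be discarded before its put is called, so the same written values are discarded as in $e'$. One of their removes is late, and by Lemma 1 the execution is not linearizable. ∎
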